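\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\newcommand{\SEP}{\mathrm{SEP}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bw}{\mathbf{w}}

\title[Split problems with hereditarily ill-posed components]{Well-posed split equilibrium problems with hereditarily ill-posed components}
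\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether a split equilibrium problem in Hilbert space can be well-posed when both of its components are ill-posed on every infinite-dimensional subspace. For monotone problems on bounded sets, we show that this is possible exactly when the coupling operator $A$ is upper semi-Fredholm. The two components can be the same problem exactly when the left essential spectrum of $A$ misses $[0,\infty)$, and the same symmetric problem exactly when it misses $\R$. One convex minimization problem serves for all such operators in a given separable family. Its approximate solution sets can shrink at any rate slower than linear, and the linear rate is impossible for convex minimization problems. We also construct a differentiable convex function $\varphi\ge0$ with $\varphi(x)+\varphi(-x)=\|x\|^2$ whose infimum on the unit sphere of every infinite-dimensional subspace is zero. The main tool is an operator version of the distortion theorem of Odell and Schlumprecht.
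\end{abstract}

\maketitle

%======================================================================
\section{Introduction}\label{Sec:1}

Following Tykhonov \cite{Ty}, a variational problem is called well-posed when it has exactly one solution and its approximate solutions converge to that solution. Furi and Vignoli \cite{FV} described this property through the size of the sets of approximate solutions. It has since been studied for many classes of problems, including the equilibrium problems of Blum and Oettli \cite{BO} and the split problems of Censor, Gibali and Reich \cite{CGR}.

Let $H$ be a separable infinite-dimensional real Hilbert space, let $C\subset H$ be closed and convex, and let $f:C\times C\to\R$. The equilibrium problem (EP) for $f$ asks for $x^*\in C$ with
\begin{equation}\label{EP}
f(x^*,p)\ge0,\quad\forall p\in C.
\end{equation}
The choice $f(x,p)=\varphi(p)-\varphi(x)$ gives the minimization of $\varphi$ over $C$, and $f(x,p)=\langle Tx,p-x\rangle$ gives a variational inequality.

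Now take a second bifunction $g:Q\times Q\to\R$, where $Q\subset H$, and a bounded linear operator $A$ on $H$. The split equilibrium problem $\SEP(f,g,A)$ asks for a solution $x^*$ of the EP for $f$ such that $Ax^*$ solves the EP for $g$. We call these two EPs its components. Its approximate solution sets are
\begin{equation}\label{Seps}
S(\epsilon)=\Big\{(x,y)\in C\times Q:\ \|y-Ax\|\le\epsilon,\ \inf_{p\in C}f(x,p)\ge-\epsilon,\ \inf_{q\in Q}g(y,q)\ge-\epsilon\Big\}.
\end{equation}
Dey, Vetrivel and Xu \cite{DVX} proved that a solvable SEP is well-posed if and only if $\diam S(\epsilon)\to0$. For monotone problems in finite dimensions they showed that uniqueness of the solution is enough. Dey, Gibali and Reich \cite{DGR} treated Levitin--Polyak well-posedness under perturbations, and Huong, Xu and Yen \cite{HXY} characterized stability of finite-dimensional split feasibility problems. These results concern the split problem as a whole. Our question is what its well-posedness says about the components.

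The quadratic case suggests an answer. Suppose the components minimize $\|Tx\|^2$ and $\|Ry\|^2$ over the unit ball, with $T$ and $R$ bounded, linear and injective. The SEP is well-posed exactly when $\|Tx\|+\|RAx\|\ge c\|x\|$ for some $c>0$. Then $T$ or $R$ is noncompact, so one component is already well-posed on an infinite-dimensional subspace. This is an instance of Kato's theorem that a sum of strictly singular operators is strictly singular \cite{Ka}. Call an EP \emph{hereditarily ill-posed} if it is ill-posed on every infinite-dimensional subspace through its solution. This is a nonlinear counterpart of ill-posedness of type II in the sense of Nashed \cite{Na,FH}. We ask:
\begin{quote}
\emph{For which operators $A$, if any, can a well-posed SEP have two hereditarily ill-posed components?}
\end{quote}

Let $\Lambda(A)$ be the set of real points of the left essential spectrum of $A$. For monotone problems on bounded sets we prove that the answer is the condition $0\notin\Lambda(A)$. If both components are to be the same problem, the condition becomes $\Lambda(A)\cap[0,\infty)=\emptyset$. If that problem is also to be symmetric, it becomes $\Lambda(A)=\emptyset$ (Corollary \ref{Cor:main}). The examples are convex minimization problems, and they can be fixed in advance for any separable family of operators. They satisfy $\diam S(\epsilon)=o(\omega(\epsilon))$ for any prescribed $\omega$ with $\omega(\epsilon)/\epsilon\to\infty$ (Theorem \ref{Thm:suff}). This is optimal: at the linear rate, the conclusion of the quadratic case holds for all convex functions (Theorem \ref{Thm:sharp}).

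The closest earlier work is the solution of the distortion problem by Odell and Schlumprecht \cite{OS1,OS2}. They constructed a sequence of nearly orthogonal subsets of the unit sphere of $H$, each meeting every infinite-dimensional closed subspace. The case of two different components and $A=I$ can be deduced quickly from their theorem. They also record an asymptotic set at positive distance from its negative \cite[Section 1]{OS2}. To couple a problem with itself we need more, namely a decreasing sequence of \emph{convex} sets that is separated from its image under every operator satisfying the spectral condition (Theorem \ref{Thm:sep}). We obtain it by combining their method with the coding of Maurey and Rosenthal \cite{MR} and Gowers and Maurey \cite{GM}.

Section \ref{Sec:2} fixes the terminology and Section \ref{Sec:3} constructs the convex sets. The spectral characterization is proved in Section \ref{Sec:4}. Section \ref{Sec:5} deals with the linear rate and with the identity $\varphi(x)+\varphi(-x)=\|x\|^2$. Section \ref{Sec:6} closes with a question.

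%======================================================================
\section{Preliminaries}\label{Sec:2}

From now on, \emph{subspace} means closed infinite-dimensional linear subspace. The closed unit ball of $H$ is $U$, and $H\times H$ carries its Hilbert norm.

\begin{definition}
A bifunction $f:C\times C\to\R$ is \emph{admissible} if $C$ is bounded, closed and convex, the origin is the only solution of \eqref{EP}, and for all $x,p\in C$:
\begin{itemize}
\item[(i)] $f(x,p)+f(p,x)\le0$ and $f(p,p)=0$;
\item[(ii)] $f(x,\cdot)$ is convex and lower semi-continuous;
\item[(iii)] $\limsup_{t\to0^+}f(x+t(p-x),p)\le f(x,p)$.
\end{itemize}
It is \emph{symmetric} if $C=-C$ and $f(-x,-p)=f(x,p)$.
\end{definition}

Conditions (i)--(iii) are those of \cite[Theorem 4.1]{DVX}. If a solvable SEP has uniquely solvable components, a translation moves both solutions to the origin.

\begin{definition}
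A sequence $\{x_n\}\subset C$ is \emph{approximating} for $f$ if $\inf_{p\in C} f(x_n,p)\ge-\epsilon_n$ for some $0<\epsilon_n\to0$. An admissible $f$ is \emph{hereditarily ill-posed} if every subspace contains an approximating sequence that does not converge to $0$.
\end{definition}

For admissible $f$ and $g$, the only solution of $\SEP(f,g,A)$ is $(0,0)$. A sequence $(x_n,y_n)\in S(\epsilon_n)$ with $0<\epsilon_n\to0$ is \emph{approximating} for the SEP. The SEP is \emph{well-posed} if all such sequences converge to $(0,0)$, or equivalently if $\diam S(\epsilon)\to0$ \cite[Theorem 3.3]{DVX}.

The following facts are standard; see \cite{BO}.

\begin{lemma}\label{Lem:minty}
Let $C$ be nonempty, bounded, closed and convex, and let $f$ satisfy {\rm(i)--(iii)}.
\begin{itemize}
\item[(a)] A point $x\in C$ solves \eqref{EP} if and only if $f(p,x)\le0$ for all $p\in C$.
\item[(b)] For each $z\in H$ there is $x\in C$ with $f(x,p)+\langle x-z,p-x\rangle\ge0$ for all $p\in C$.
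\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is \cite[Theorem 2.7]{DVX}. The bifunction $k(x,p)=f(x,p)+\langle x-z,p-x\rangle$ also satisfies (i)--(iii), and the sets $\{x\in C:k(p,x)\le0\}$ are weakly compact. For a convex combination $x=\sum\lambda_ip_i$ we have $0=k(x,x)\le-\sum\lambda_ik(p_i,x)$, so $k(p_i,x)\le0$ for some $i$. By the KKM lemma \cite{Fan} the sets have a common point. Now apply (a) to $k$.
\end{proof}

\begin{definition}
For a bounded operator $A$, let $\Lambda(A)$ be the set of $\lambda\in\R$ such that $(A-\lambda I)w_n\to0$ for some weakly null sequence of unit vectors $w_n$.
\end{definition}

Thus $\lambda\notin\Lambda(A)$ exactly when $A-\lambda I$ is upper semi-Fredholm, that is, has closed range and finite-dimensional kernel. If $\lambda\in\Lambda(A)$, then $A-\lambda I$ is not bounded below on any subspace of finite codimension. We can then choose orthonormal vectors $e_n$ with $\|(A-\lambda I)e_n\|\le2^{-n}$, so $A-\lambda I$ is compact on a subspace.

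Fix an orthogonal decomposition $H=\bigoplus_{j\ge1}F_j$ with $0<\dim F_j<\infty$. Let $P_j$ be the projection onto $F_j$, and put $P_j=0$ for $j\le0$. An operator $B$ has \emph{bandwidth} $d$ if $P_iBP_j=0$ whenever $|i-j|>d$. The norm closure of the operators of finite bandwidth is denoted by $\cB$. We recall a familiar fact.

\begin{lemma}\label{Lem:band}
Every norm-separable set of operators lies in $\cB$ for a suitable decomposition.
\end{lemma}

\begin{proof}
Let $\{A_k\}$ be dense in the set and let $\{e_j\}$ be an orthonormal basis. Put $V_0=\{0\}$. Choose finite-dimensional spaces $V_j\supsetneq V_{j-1}$ containing $e_j$, $A_kV_{j-1}$ and $A_k^*V_{j-1}$ for all $k\le j$, and put $F_j=V_j\ominus V_{j-1}$. Both $A_k$ and $A_k^*$ map $V_j$ into $V_{j+k}$, so $A_k$ has bandwidth $k$.
\end{proof}

For $w\in H$ let $\supp w=\{j:P_jw\ne0\}$. A \emph{block} is a nonzero $w\in U$ with finite support. For blocks and for scalar sequences, $w<w'$ means $\max\supp w<\min\supp w'$.

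\begin{definition}
A set $W$ of blocks is \emph{asymptotic} if for every subspace $Y$, every $n$ and every $\eta>0$ there is $w\in W$ with
\[
\min\supp w>n,\qquad\|w\|>1-\eta,\qquad\dist(w,Y)<\eta.
\]
\end{definition}

The set of blocks of norm one is asymptotic: take a unit vector of $Y$ orthogonal to $F_1,\dots,F_n$, truncate it and normalize.

Finally we recall Schlumprecht's norm \cite{Sch}. Put $\theta(l)=\log_2(l+1)$. On the finitely supported real sequences indexed by $\mathbb Z$ there is a norm satisfying
\begin{equation}\label{Snorm}
\|\xi\|_\cS=\max\Big\{\|\xi\|_\infty,\ \sup_{l\ge2}\frac{\nu_l(\xi)}{\theta(l)}\Big\},\qquad
\nu_l(\xi)=\max\sum_{r=1}^l\|1_{E_r}\xi\|_\cS .
\end{equation}
The last maximum is over all partitions of $\mathbb Z$ into $l$ intervals $E_r$, some of which may be empty. These norms are shift invariant and monotone in $|\xi|$, and
\[
\|\xi\|_\infty\le\|\xi\|_\cS=\nu_1(\xi)\le\nu_2(\xi)\le\dots\le\|\xi\|_1 .
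\]
Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_\cS$. If $a_1<\dots<a_l$ and $\|a_i\|_*\le1$, then
\begin{equation}\label{dual}
\langle a_1+\dots+a_l,\xi\rangle\le\nu_l(\xi),\qquad\text{and hence}\qquad\|a_1+\dots+a_l\|_*\le\theta(l).
\end{equation}

%======================================================================
\section{Asymptotic Sets, Special Sequences and a Separation Inequality}\label{Sec:3}

The first two lemmas of this section adapt known arguments. Lemma \ref{Lem:entropy} is the entropy argument of \cite[Section 3]{OS2}, which is credited there in part to Maurey and Tomczak-Jaegermann. Lemma \ref{Lem:ris} is a rough form of the estimate for rapidly increasing sequences in \cite{Sch,GM}. We give proofs because we need versions that apply to the spaces $F_j$ and that can be iterated.

\begin{definition}
A block $w$ is \emph{$(l,K)$-factorable} if there are sequences $a,\xi\ge0$, supported in $\supp w$, such that
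\[
\|P_jw\|^2=a(j)\xi(j)\quad\forall j,\qquad\|a\|_*\le1,\qquad\nu_l(\xi)\le K.
\]
A \emph{$(p,K)$-sum} is a block $w=p^{-1/2}(w_1+\dots+w_p)$, where $w_1<\dots<w_p$ are blocks and $w_i$ is $(2^{m_i},K)$-factorable. Here $m_1=p$ and $m_i=p+\max\supp w_{i-1}$ for $i\ge2$.
\end{definition}

\begin{lemma}\label{Lem:entropy}
For every $l\ge2$, the set of $(l,2)$-factorable blocks is asymptotic.
\end{lemma}

\begin{proof}
For a finitely supported probability vector $h$, put
\[
\cE(h)=\max\Big\{\sum_{j\in\supp h}h(j)\log a(j):\ a\ge0,\ \supp a\subset\supp h,\ \|a\|_*\le1\Big\}.
\]
A maximizer $a$ exists and is positive on $\supp h$. Differentiating along the segment from $a$ to any competitor $b$ gives $\langle b,h/a\rangle\le1$. Therefore $\|h/a\|_\cS\le1$. (Quotients are taken to be zero off $\supp h$.)

Fix $Y$, $n$ and $\eta$, and put $\tau=\eta^2/4$. Choose $k$ with $\log\theta(l^k)\le k\tau$. Take blocks $y_1<\dots<y_{l^k}$ of norm one, supported beyond $n$, with $\sum_i\dist(y_i,Y)<\eta/2$. For an interval $J$ of indices put
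\[
y_J=|J|^{-1/2}\sum_{i\in J}y_i,\qquad h_J(j)=\|P_jy_J\|^2,
\]
and let $a_J$ be a maximizer for $h_J$.

For $0\le s\le k$, split $\{1,\dots,l^k\}$ into intervals $J$ of length $l^s$, and let $\cE_s$ be the mean of $\cE(h_J)$ over them. By \eqref{dual}, the sequence $\theta(l^k)^{-1}\sum_ia_{\{i\}}$ is a competitor for the whole interval. Hence $\cE_k\ge\cE_0-k\tau$, and so $\cE_s\ge\cE_{s-1}-\tau$ for some $s$. Consequently some interval $J$, split into equal intervals $J_1,\dots,J_l$, satisfies
\begin{equation}\label{ent}
\cE(h_J)\ge\frac1l\sum_{i=1}^l\cE(h_{J_i})-\tau .
\end{equation}
Put
\[
b=\sum_{i=1}^la_{J_i},\qquad r=\frac{a_J}{b},\qquad\xi=\frac{h_J}{b}=\frac1l\sum_{i=1}^l\frac{h_{J_i}}{a_{J_i}}.
\]
Then $\|\xi\|_\cS\le1$. A partition into $l$ intervals cuts the $l$ summands of $\xi$ into at most $2l-1$ nonzero pieces, so $\nu_l(\xi)\le2$.

Let $w=\sum_j\sqrt{r(j)}\,P_jy_J$. Then $\|P_jw\|^2=a_J(j)\xi(j)$, so $\|w\|\le1$ and $w$ is $(l,2)$-factorable. Inequality \eqref{ent} says that $\sum_jh_J(j)\log r(j)\ge-\tau$. By Jensen's inequality,
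\[
\langle w,y_J\rangle=\sum_jh_J(j)\sqrt{r(j)}\ge e^{-\tau/2}.
\]
Thus $\|w-y_J\|^2\le2-2e^{-\tau/2}\le\eta^2/4$. Since $\|y_J\|=1$ and $\dist(y_J,Y)<\eta/2$, the block $w$ is as required.
\end{proof}

\begin{lemma}\label{Lem:ris}
Let $w$ be a $(p,K)$-sum.
\begin{itemize}
\item[(a)] If $l^{20}\le p$, then $w$ is $(l,54K)$-factorable.
\item[(b)] If $w'$ is a $(q,K)$-sum with $q\ge p^{20}$ and $B$ has bandwidth $d$, then $|\langle Bw,w'\rangle|$ and $|\langle Bw',w\rangle|$ are at most $54K(2d+1)\|B\|\,\theta(p)^{-1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write the factorizations of the summands as $\|P_jw_i\|^2=Ka_i(j)\xi_i(j)$, where $\|a_i\|_*\le1$ and $\nu_l(\xi_i)\le1$ for $l\le2^{m_i}$. For an interval $J\subset\{1,\dots,p\}$ put $\xi_J=\sum_{i\in J}\xi_i$, and let
\[
\rho=\max_{J\ne\emptyset}\frac{\theta(|J|)}{|J|}\,\|\xi_J\|_\cS .
\]
Fix $J$ with $|J|=n\ge1$. We estimate $\nu_l(\xi_J)$ in three ranges of $l$.

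First let $l>2^p$, and let $t$ be the largest index with $2^{m_t}<l$. Then $\sum_{i<t}\nu_l(\xi_i)\le\sum_{i<t}\|\xi_i\|_1\le m_t-p$. Also $\nu_l(\xi_t)\le\theta(l)$, and $\nu_l(\xi_i)\le1$ for $i>t$. Hence $\nu_l(\xi_J)\le m_t+\theta(l)\le2\theta(l)$.

Next let $(n+1)^{1/20}<l\le2^p$. Then $\nu_l(\xi_J)\le n$ and $\theta(l)\ge\theta(n)/20$.

Finally let $l\le(n+1)^{1/20}$, and take a partition $E_1,\dots,E_l$. Put $J_r=\{i\in J:\supp\xi_i\subset E_r\}$ and $n_r=|J_r|$. At most $l-1$ indices of $J$ lie in no $J_r$, and each of them contributes at most $\nu_l(\xi_i)\le1$. If $n_r+1\ge(n+1)^{3/4}$, then $\|\xi_{J_r}\|_\cS\le\frac43\rho\,n_r/\theta(n)$. Otherwise $\|\xi_{J_r}\|_\cS\le n_r\le(n+1)^{3/4}-1$. Adding these bounds gives
\begin{equation}\label{ris}
\nu_l(\xi_J)\le\frac43\rho\,\frac n{\theta(n)}+(n+1)^{4/5}\le\Big(\frac43\rho+6\Big)\frac n{\theta(n)},
\end{equation}
where we used $\theta(n)\le3(n+1)^{1/5}$.

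Insert the three estimates in \eqref{Snorm}. Since $\|\xi_J\|_\infty\le1\le n/\theta(n)$ and $\theta(2)>3/2$, we get $\rho\le\max\{20,\frac89\rho+4\}$. So $\rho\le36$. Now put
\[
a=\frac1{\theta(p)}\sum_{i=1}^pa_i,\qquad\xi=\frac{K\theta(p)}p\sum_{i=1}^p\xi_i .
\]
Then $\|P_jw\|^2=a(j)\xi(j)$ and $\|a\|_*\le1$. By \eqref{ris}, $\nu_l(\xi)\le54K$ whenever $l^{20}\le p$. This proves (a).

For (b), let $a',\xi'$ be the corresponding sequences for $w'$. For every $s\in\mathbb Z$, the Cauchy--Schwarz inequality, shift invariance and \eqref{dual} give
\begin{align*}
\sum_j\|P_jw\|\,\|P_{j+s}w'\|
&\le\Big(\sum_ja(j)\xi'(j+s)\Big)^{1/2}\Big(\sum_ja'(j+s)\xi(j)\Big)^{1/2}\\
&\le\Big(\frac{\nu_p(\xi')}{\theta(p)}\Big)^{1/2}\|\xi\|_\cS^{1/2}\le\frac{54K}{\sqrt{\theta(p)}} .
\end{align*}
Sum over $|s|\le d$ and multiply by $\|B\|$.
\end{proof}

Suppose that $w_1<\dots<w_p$ are chosen in turn from asymptotic sets, each set depending on the earlier choices. We can require $\|w_i\|>1-\eta$ and $\dist(w_i,Y)<\eta/p$. Then $p^{-1/2}\sum w_i$ has norm greater than $1-\eta$ and lies within $\eta$ of $Y$. By Lemma \ref{Lem:entropy}, the $(p,2)$-sums therefore form an asymptotic set. Taking a countable dense subset for each possible support, we obtain a countable asymptotic set $W_p$ of $(p,2)$-sums.

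We now use the coding of \cite{MR,GM}. Let $\cP=\{2^{20^k}:k\ge1\}$, so that $q\ge p^{20}$ whenever $p<q$ lie in $\cP$. There are countably many tuples $(N;w_1,\dots,w_i)$ with $N\in\cP$, $i\ge0$ and $w_1,\dots,w_i\in\bigcup_{p\in\cP}W_p$. Fix an injection $\sigma$ from these tuples into $\cP$ such that
\begin{equation}\label{sigma}
\log_2\sigma(N;w_1,\dots,w_i)\ge20\,(N^4+\max\supp w_i).
\end{equation}
For $i=0$ the term $\max\supp w_i$ is omitted.

\begin{definition}
A \emph{special sequence} of length $N\in\cP$ is a sequence $\bw=(w_1<\dots<w_N)$ with $\min\supp w_1>N$ and $w_i\in W_{\sigma(N;w_1,\dots,w_{i-1})}$ for all $i$. We put
\[
z(\bw)=N^{-1/2}(w_1+\dots+w_N)
\]
and let $Z_N$ be the set of these vectors. The \emph{nodes} of $\bw$ are the tuples $s=(N;w_1,\dots,w_i)$ with $1\le i\le N$, and $w_s$ denotes the last block of $s$. We put $\alpha_\bw(s)=N^{-1/2}$ if $s$ is a node of $\bw$, and $\alpha_\bw(s)=0$ for every other tuple.
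\end{definition}

By successive choice as above, every $Z_N$ is asymptotic. The next lemma says that blocks at distinct nodes behave as if they were orthogonal, even after an operator of finite bandwidth is applied. The error depends only on the shorter of the two lengths, which will let us take convex hulls over all large lengths at once.

\begin{lemma}\label{Lem:gram}
Let $\bw,\bw'$ be special sequences of lengths $N,N'$, and let $B$ have bandwidth $d$. Then
\[
\Big|\langle Bz(\bw),z(\bw')\rangle-\sum_s\alpha_\bw(s)\alpha_{\bw'}(s)\langle Bw_s,w_s\rangle\Big|
\le\frac{5832\,(2d+1)\|B\|}{\sqrt{\theta(\min\{N,N'\})}} .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{Lem:ris}(a) and \eqref{sigma}, $z(\bw)$ is an $(N,108)$-sum and $z(\bw')$ is an $(N',108)$-sum. If $N\ne N'$, there are no common nodes, and Lemma \ref{Lem:ris}(b) gives the claim.

Let $N=N'$. Put $p_i=\sigma(N;w_1,\dots,w_{i-1})$ and define $p_j'$ likewise. We have
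\[
\langle Bz(\bw),z(\bw')\rangle=\frac1N\sum_{i,j}\langle Bw_i,w_j'\rangle .
\]
If $p_i\ne p_j'$, then Lemma \ref{Lem:ris}(b) and \eqref{sigma} give $|\langle Bw_i,w'_j\rangle|\le108(2d+1)\|B\|N^{-2}$. If $p_i=p_j'$, then $i=j$ and the two sequences agree before position $i$, because $\sigma$ is injective. Such a pair corresponds to a common node, unless $i$ is the first position at which the sequences differ. That single pair contributes at most $\|B\|/N$. The total error is at most $109(2d+1)\|B\|/N$, and $N\ge\sqrt{\theta(N)}$.
\end{proof}

Let $L$ be one of the sets $\{0\}$, $[0,\infty)$ and $\R$. Given $N_1<N_2<\cdots$ in $\cP$, put $\delta_n=\theta(N_n)^{-1/4}$ and write $\pm Z=Z\cup(-Z)$. Define
\begin{equation}\label{Dn}
\begin{aligned}
L&=\{0\}:&D_n&=\conv\bigcup_{k\ge n,\ k\text{ odd}}\pm Z_{N_k},\qquad D_n'=\conv\bigcup_{k\ge n,\ k\text{ even}}\pm Z_{N_k};\\
L&=[0,\infty):&D_n&=D_n'=\conv\Big(\{0\}\cup\bigcup_{k\ge n}Z_{N_k}\Big);\\
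L&=\R:&D_n&=D_n'=\conv\bigcup_{k\ge n}\pm Z_{N_k}.
\end{aligned}
\end{equation}

\begin{theorem}\label{Thm:sep}
Let $A\in\cB$ and $\Lambda(A)\cap L=\emptyset$. Then there are $M$ and $n_0$ such that
\begin{equation}\label{sep}
\|(u,v)\|\le M\big(\|Au-v\|+\delta_n\big),\quad\forall n\ge n_0,\ u\in\overline{D_n},\ v\in\overline{D_n'}.
\end{equation}
\end{theorem}

\begin{proof}
In the three cases of \eqref{Dn}, let $\Gamma\subset\R^2$ be the closed cone $\{\alpha\beta=0\}$, $[0,\infty)^2$ and $\R^2$, respectively. In each case $\beta/\alpha\in L$ whenever $(\alpha,\beta)\in\Gamma$ and $\alpha\ne0$.

We claim that there are $c>0$ and $n_0$ such that
\begin{equation}\label{cone}
\|\alpha Aw-\beta w\|\ge3c\sqrt{\alpha^2+\beta^2}\,\|w\|
\end{equation}
for all $(\alpha,\beta)\in\Gamma$ and all $w$ supported beyond $n_0$. Otherwise, by compactness of the unit circle, there are a unit vector $(\alpha,\beta)\in\Gamma$ and a weakly null sequence of unit vectors $w_n$ with $\alpha Aw_n-\beta w_n\to0$. This forces $\alpha\ne0$ and $\beta/\alpha\in\Lambda(A)\cap L$, a contradiction.

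Choose $B$ of finite bandwidth with $\|A-B\|\le c$. Then $B$ satisfies \eqref{cone} with $2c$ in place of $3c$.

Let $n\ge n_0$. By continuity we may assume $u\in D_n$ and $v\in D_n'$. Write them as in \eqref{Dn}, as finite sums $u=\sum_k\lambda_kz(\bw_k)$ and $v=\sum_k\mu_kz(\bw_k')$ with $\sum|\lambda_k|\le1$ and $\sum|\mu_k|\le1$. Put
\[
\alpha=\sum_k\lambda_k\alpha_{\bw_k},\qquad\beta=\sum_k\mu_k\alpha_{\bw_k'}.
\]
Then $(\alpha(s),\beta(s))\in\Gamma$ for every node $s$. Indeed, if $L=\{0\}$, then $u$ and $v$ use different lengths, and if $L=[0,\infty)$, all coefficients are nonnegative. All blocks $w_s$ that occur are supported beyond $N_n\ge n_0$. Now
\[
\|Bu-v\|^2-4c^2\|(u,v)\|^2=\langle(B^*B-4c^2I)u,u\rangle-2\langle Bu,v\rangle+(1-4c^2)\langle v,v\rangle .
\]
The three operators on the right have finite bandwidth. Expanding each term bilinearly and applying Lemma \ref{Lem:gram}, we see that the right side is at least
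\[
\sum_s\Big(\|\alpha(s)Bw_s-\beta(s)w_s\|^2-4c^2\big(\alpha(s)^2+\beta(s)^2\big)\|w_s\|^2\Big)-\kappa^2\delta_n^2,
\]
where $\kappa>0$ depends only on $B$ and $c$. Every term of the sum is nonnegative. Therefore
\[
2c\|(u,v)\|\le\|Bu-v\|+\kappa\delta_n\le\|Au-v\|+c\|u\|+\kappa\delta_n,
\]
and \eqref{sep} follows.
\end{proof}

%======================================================================
\section{Well-Posedness and the Essential Spectrum}\label{Sec:4}

We first find the obstructions to well-posedness and then show that there are no others. The approximate solution sets of an EP need not be convex, so we begin with a substitute for convexity.

\begin{lemma}\label{Lem:scale}
Let $f$ be admissible and let $\{x_n\}$ be approximating for $f$. Then $x_n\to0$ weakly. Moreover, for each $t\in[0,1]$ there is an approximating sequence $\{x_n'\}$ with $\|x_n'-tx_n\|\to0$.
\end{lemma}

\begin{proof}
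By monotonicity, $f(p,x_n)\le\epsilon_n$ and $f(p,0)\le0$ for all $p\in C$. The function $f(p,\cdot)$ is weakly lower semi-continuous, so every weak cluster point of $\{x_n\}$ is a solution by Lemma \ref{Lem:minty}(a). Since $C$ is bounded, $x_n\to0$ weakly.

By convexity, $f(p,tx_n)\le\epsilon_n$ for all $p\in C$. Let $x_n'$ be given by Lemma \ref{Lem:minty}(b) for $z=tx_n$. Taking $p=tx_n$ there gives
\[
\|x_n'-tx_n\|^2\le f(x_n',tx_n)\le\epsilon_n .
\]
Hence $f(x_n',p)\ge-\sqrt{\epsilon_n}\,\diam C$ for all $p\in C$.
\end{proof}

\begin{theorem}\label{Thm:nec}
Let $f$ and $g$ be admissible, and let $f$ be hereditarily ill-posed. Then $\SEP(f,g,A)$ fails to be well-posed in each of the following cases:
\begin{itemize}
\item[(a)] $0\in\Lambda(A)$;
\item[(b)] $g=f$ and $\Lambda(A)\cap[0,\infty)\ne\emptyset$;
\item[(c)] $g=f$ is symmetric and $\Lambda(A)\ne\emptyset$.
\end{itemize}
\end{theorem}

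\begin{proof}
Let $\lambda\in\Lambda(A)$, and let $Y$ be a subspace on which $A-\lambda I$ is compact. Take an approximating sequence $\{x_n\}\subset Y$ for $f$ that does not converge to $0$. It is weakly null, so $Ax_n-\lambda x_n\to0$.

If $\lambda=0$, then $\{(x_n,0)\}$ is approximating for the SEP. This proves (a).

Now let $g=f$ and $t=1/(1+|\lambda|)$. Lemma \ref{Lem:scale} gives approximating sequences $\{x_n'\}$ and $\{y_n'\}$ for $f$ with $x_n'-tx_n\to0$ and $y_n'-t|\lambda|x_n\to0$. If $\lambda\ge0$, then $\{(x_n',y_n')\}$ is approximating for the SEP. If $\lambda<0$ and $f$ is symmetric, then $\{(x_n',-y_n')\}$ is. Since $\{x_n'\}$ does not converge to $0$, (b) and (c) follow.
\end{proof}

\begin{theorem}\label{Thm:suff}
Fix a decomposition of $H$, one of the three sets $L$, and a function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(\epsilon)/\epsilon\to\infty$ as $\epsilon\to0$. There are convex $1$-Lipschitz functions $\varphi,\psi:H\to[0,\infty)$ with the following properties.
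\begin{itemize}
\item[(a)] The bifunctions $f(x,p)=\varphi(p)-\varphi(x)$ and $g(y,q)=\psi(q)-\psi(y)$ on $U\times U$ are admissible and hereditarily ill-posed.
\item[(b)] If $L\ne\{0\}$, then $\varphi=\psi$. If $L\ne[0,\infty)$, then $\varphi$ and $\psi$ are even.
\item[(c)] For every $A\in\cB$, the problem $\SEP(f,g,A)$ is well-posed if and only if $\Lambda(A)\cap L=\emptyset$. In that case $\diam S(\epsilon)=o(\omega(\epsilon))$.
\end{itemize}
\end{theorem}

\begin{proof}
Choose $N_1<N_2<\cdots$ in $\cP$ so large that
\begin{equation}\label{omega}
\omega(\epsilon)\ge n2^n\epsilon,\quad\forall\epsilon\in(0,\delta_n].
\end{equation}
With the sets \eqref{Dn}, define
\[
\varphi(x)=\sum_{n\ge1}2^{-n}\dist(x,D_n),\qquad\psi(y)=\sum_{n\ge1}2^{-n}\dist(y,D_n').
\]
These functions are convex and $1$-Lipschitz, and they satisfy (b). The sets $D_n$ and $D_n'$ contain $0$ and are orthogonal to $F_1,\dots,F_{N_n}$. Hence $\varphi$ and $\psi$ vanish exactly at $0$, so $f$ and $g$ are admissible.

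Let $Y$ be a subspace. Since the sets $Z_N$ are asymptotic, there are $z_k\in Z_{N_k}$ and unit vectors $y_k\in Y$ with $\|y_k-z_k\|\to0$. For odd $k$ we have $z_k\in D_n$ for all $n\le k$, so $\varphi(z_k)\le2^{-k}$. Thus $\varphi(y_k)\to0$ along odd $k$. In the same way $\psi(y_k)\to0$ along even $k$. This proves (a).

Necessity in (c) follows from Theorem \ref{Thm:nec}. Conversely, let $\Lambda(A)\cap L=\emptyset$, and take $M$ and $n_0$ from Theorem \ref{Thm:sep}. Let $(x,y)\in S(\epsilon)$ and $n\ge n_0$. Since $\varphi(x)\le\epsilon$ and $\psi(y)\le\epsilon$, there are $u\in\overline{D_n}$ and $v\in\overline{D_n'}$ with $\|x-u\|\le2^n\epsilon$ and $\|y-v\|\le2^n\epsilon$. Then $\|Au-v\|\le\epsilon+(\|A\|+1)2^n\epsilon$. So \eqref{sep} yields
\begin{equation}\label{rate}
\diam S(\epsilon)\le M_1(2^n\epsilon+\delta_n),\quad\forall\epsilon>0,\ n\ge n_0,
\end{equation}
with $M_1$ independent of $n$ and $\epsilon$. Letting $\epsilon\to0$ and then $n\to\infty$ shows that the SEP is well-posed.

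Finally, let $\delta_{n+1}<\epsilon\le\delta_n$ with $n\ge n_0$. Applying \eqref{rate} with $n+1$, and then \eqref{omega}, we get
\[
\diam S(\epsilon)\le3M_12^n\epsilon\le\frac{3M_1}{n}\,\omega(\epsilon).\qedhere
\]
\end{proof}

By Lemma \ref{Lem:band}, the class $\cB$ in Theorem \ref{Thm:suff} can be made to contain any given separable family of operators. Taking a single operator and using Theorem \ref{Thm:nec}, we obtain the answer to our question.

\begin{corollary}\label{Cor:main}
Let $A$ be any bounded linear operator on $H$.
\begin{itemize}
\item[(a)] $\SEP(f,g,A)$ is well-posed for some hereditarily ill-posed $f$ and $g$ if and only if $A$ is upper semi-Fredholm.
\item[(b)] $\SEP(f,f,A)$ is well-posed for some hereditarily ill-posed $f$ if and only if $A-\lambda I$ is upper semi-Fredholm for every $\lambda\ge0$.
\item[(c)] $\SEP(f,f,A)$ is well-posed for some symmetric hereditarily ill-posed $f$ if and only if $A-\lambda I$ is upper semi-Fredholm for every $\lambda\in\R$.
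\end{itemize}
\end{corollary}

\begin{remark}
No single $f$ serves for all operators with $\Lambda(A)=\emptyset$. Suppose that an admissible $f$ has an approximating sequence $\{x_n\}$ that does not converge to $0$. This sequence is weakly null. Passing to a subsequence, we may assume that $x_n-re_n\to0$, where $r>0$ and $\{e_n\}$ is orthonormal with span of infinite codimension. There is an orthogonal operator $J$ with $J^2=-I$ and $Je_{2n-1}=e_{2n}$. Then $\Lambda(J)=\emptyset$, but $\{(x_{2n-1},x_{2n})\}$ shows that $\SEP(f,f,J)$ is not well-posed.
\end{remark}

\begin{example}
Let $H=\ell_2$ and $F_j=\R e_j$. Let $V$ be the right shift and $A_\mu=V+\mu I$ for $\mu\in\R$. Since $V$ is an isometry, $\Lambda(V)\subset\{-1,1\}$. Long constant and alternating vectors show that equality holds. Hence $\Lambda(A_\mu)=\{\mu-1,\mu+1\}$.

For the pair given by Theorem \ref{Thm:suff} with $L=\{0\}$, the problem $\SEP(f,g,A_\mu)$ is well-posed exactly when $\mu\ne\pm1$. For the single bifunction given by $L=[0,\infty)$, the problem $\SEP(f,f,A_\mu)$ is well-posed exactly when $\mu<-1$. For a symmetric hereditarily ill-posed $f$, it is well-posed for no $\mu$.
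\end{example}

%======================================================================
\section{The Linear Rate and a Splitting of the Squared Norm}\label{Sec:5}

We now show that the condition $\omega(\epsilon)/\epsilon\to\infty$ in Theorem \ref{Thm:suff} cannot be weakened. For seminorms, the next lemma is the usual one on strictly singular operators \cite{Ka}. Without symmetry, the usual argument controls only the positive combinations of a sequence, and a further step is needed.

\begin{lemma}\label{Lem:kato}
Let $\gamma:H\to\R$ be sublinear with $0\le\gamma\le\|\cdot\|$. Suppose that $\gamma$ has infimum $0$ on the unit sphere of every subspace. Then for every $\eta>0$ there is a subspace on which $\gamma\le\eta\|\cdot\|$.
\end{lemma}

\begin{proof}
Let $m(Y)$ be the supremum of $\gamma$ on the unit sphere of a subspace $Y$, and put $m=\inf_Ym(Y)\le1$. Given $Y$ and $\eta>0$, choose an orthonormal sequence $\{y_n\}\subset Y$ with $\sum_n\gamma(y_n)\le\eta$. Let $Y'$ be the closed span of the vectors $y_{2n-1}-y_{2n}$.

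Let $z\in Y'$ be a unit vector. Split it as $z=z^+-z^-$ according to the signs of its coefficients in $\{y_n\}$. These coefficients come in opposite pairs, so $\|z^+\|=\|z^-\|=1/\sqrt2$. Since $\gamma$ is sublinear and continuous,
\[
\gamma(z)\le\gamma(z^+)+\gamma(-z^-)\le\eta+\frac{m(Y)}{\sqrt2}.
\]
Thus $m\le m(Y')\le\eta+m(Y)/\sqrt2$ for all $Y$ and $\eta$. This gives $m\le m/\sqrt2$, so $m=0$.
\end{proof}

\begin{theorem}\label{Thm:sharp}
Let $C,Q\subset H$ be closed convex sets containing $0$. Let $\varphi:C\to[0,\infty)$ and $\psi:Q\to[0,\infty)$ be convex and vanish at $0$, and extend them to $H$ by $+\infty$. Put $f(x,p)=\varphi(p)-\varphi(x)$ on $C\times C$ and $g(y,q)=\psi(q)-\psi(y)$ on $Q\times Q$. Suppose that $\SEP(f,g,A)$ satisfies
\[
\liminf_{\epsilon\to0}\frac{\diam S(\epsilon)}{\epsilon}<\infty .
\]
Then there are $c>0$ and a subspace on which $\varphi\ge c\|\cdot\|$, or a subspace on which $\psi\ge c\|\cdot\|$. In particular, $f$ and $g$ are not both hereditarily ill-posed.
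\end{theorem}

\begin{proof}
Put $G(x,y)=\max\{\varphi(x),\psi(y),\|y-Ax\|\}$, so that $S(\epsilon)=\{G\le\epsilon\}$. Take $M$ and $\epsilon_k\to0$ with $\diam S(\epsilon_k)\le M\epsilon_k$. If $G(x,y)<r<\infty$, then by convexity $(\epsilon_k/r)(x,y)\in S(\epsilon_k)$ for large $k$. Since $(0,0)\in S(\epsilon_k)$, we get $\|(x,y)\|\le Mr$. Hence
\begin{equation}\label{lin}
\|x\|\le M\big(\varphi(x)+\psi(y)+\|y-Ax\|\big),\quad\forall x,y\in H.
\end{equation}
Define
\[
\hat\varphi(x)=\inf\Big\{\frac{\varphi(tu)}t+\|x-u\|:\ t>0,\ u\in H\Big\},
\]
and define $\hat\psi$ likewise. The quotient $\varphi(tu)/t$ decreases as $t\downarrow0$ to the directional derivative of $\varphi$ at $0$, which is sublinear in $u$. So $\hat\varphi$ is sublinear, and $0\le\hat\varphi\le\min\{\varphi,\|\cdot\|\}$. The same holds for $\hat\psi$.

Apply \eqref{lin} to $(tu,tv)$ and divide by $t$. For all $x,u,v\in H$ this gives
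\[
\|x\|\le\|x-u\|+M\Big(\frac{\varphi(tu)}t+\frac{\psi(tv)}t+\|v-Ax\|+\|A\|\,\|x-u\|\Big).
\]
Let $t\downarrow0$ and take the infimum over $u$ and $v$. With $M_1=1+M+M\|A\|$ we obtain
\[
\|x\|\le M_1\big(\hat\varphi(x)+\hat\psi(Ax)\big),\quad\forall x\in H.
\]

If $\hat\varphi$ has positive infimum on the unit sphere of some subspace, we are done, since $\varphi\ge\hat\varphi$. Otherwise Lemma \ref{Lem:kato} gives a subspace $Y$ on which $\hat\varphi\le\|\cdot\|/(2M_1)$. Then
\[
\|Ax\|\ge\hat\psi(Ax)\ge\frac{\|x\|}{2M_1},\quad\forall x\in Y.
\]
Thus $AY$ is a subspace, and $\psi\ge\hat\psi\ge\|\cdot\|/(2M_1\|A\|)$ on it.
\end{proof}

Corollary \ref{Cor:main}(b) applies to $A=-I$. For this operator the two objectives can be made to add up to the squared norm exactly. The proof combines a function with its conjugate through Moreau envelopes, as in the construction of the proximal average \cite[Chapter 14]{BC}.

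\begin{theorem}\label{Thm:square}
There is a convex Fr\'echet differentiable function $\varphi:H\to[0,\infty)$ with $2$-Lipschitz gradient, vanishing only at $0$, such that
\[
\varphi(x)+\varphi(-x)=\|x\|^2,\quad\forall x\in H,
\]
and $\inf\{\varphi(y):y\in Y,\ \|y\|=1\}=0$ for every subspace $Y$.
\end{theorem}

\begin{proof}
For a proper lower semi-continuous convex function $h$, let $h^*$ be its conjugate and put $e_h(x)=\min_u\{h(u)+\frac12\|x-u\|^2\}$. By Moreau's theorem \cite{Mo,BC}, $e_h$ is convex and Fr\'echet differentiable with $1$-Lipschitz gradient, and $e_h+e_{h^*}=\frac12\|\cdot\|^2$.

Put $t_N=5832\,\theta(N)^{-1/2}$. Lemma \ref{Lem:gram} with $B=I$ gives
\begin{equation}\label{oneside}
\langle z,z'\rangle\ge-t_N-t_{N'},\quad\forall z\in Z_N,\ z'\in Z_{N'}.
\end{equation}
Define
\[
h(x)=\max\Big\{0,\ \sup_{N\in\cP}\ \sup_{z\in Z_N}\big(-\langle x,z\rangle-t_N\big)\Big\},\qquad\varphi(x)=e_h(x)+e_{h^*}(-x).
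\]
The function $h$ is convex and $1$-Lipschitz. Both $h$ and $h^*$ are nonnegative and vanish at $0$, so the same is true of $\varphi$. Moreau's theorem gives the convexity and smoothness of $\varphi$ and the identity.

For $z\in Z_N$ we have $h(z)\le t_N$ by \eqref{oneside}, and $h^*(-z)\le t_N$ by the definition of $h$. Thus $\varphi\le2t_N$ on $Z_N$. Now $t_N\to0$, each $Z_N$ is asymptotic, and $\varphi$ is Lipschitz on $U$. Hence $\varphi$ has infimum $0$ on the unit sphere of every subspace.

Finally, suppose $\varphi(x)=0$. Then $h^*(-x)=0$, that is, $-\langle x,y\rangle\le h(y)$ for all $y$. A block $y$ is orthogonal to $Z_N$ for all but finitely many $N$, so $h(sy)=0$ for small $|s|$. Therefore $x$ is orthogonal to every block, and $x=0$.
\end{proof}

The last example shows that Theorem \ref{Thm:sharp} does not extend from minimization problems to variational inequalities.

\begin{example}
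Let $\varphi$ be as in Theorem \ref{Thm:square}, put $T=\nabla\varphi$, and let $f(x,p)=\langle Tx,p-x\rangle$ on $U\times U$. Then
\[
-\inf_{p\in U}f(x,p)=\langle Tx,x\rangle+\|Tx\|,
\]
which lies between $\|Tx\|$ and $2\|Tx\|$. Since $\varphi\ge0$ and $T$ is $2$-Lipschitz, we have $\|Tx\|^2\le4\varphi(x)$. So $f$ is admissible and hereditarily ill-posed.

Differentiating the identity gives $Tx-T(-x)=2x$. For $\SEP(f,f,-I)$ and $(x,y)\in S(\epsilon)$ it follows that
\[
2\|x\|\le\|Tx\|+\|Ty\|+2\|x+y\|\le4\epsilon .
\]
The same bound holds for $y$. Hence $\diam S(\epsilon)\le4\sqrt2\,\epsilon$.
\end{example}

%======================================================================
\section{Conclusion}\label{Sec:6}

A split equilibrium problem can be well-posed although neither component is well-posed on any infinite-dimensional subspace. For monotone problems on bounded sets, the real points of the left essential spectrum decide which operators allow this, whether the components are arbitrary, equal, or equal and symmetric. For convex minimization problems, the possible bounds $\omega$ on $\diam S(\epsilon)$ are exactly those with $\omega(\epsilon)/\epsilon\to\infty$.

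The inner product was used in Theorem \ref{Thm:sep} to pass from special sequences to their convex hulls. We do not know the answer to the following question.

\medskip
\noindent Does every arbitrarily distortable separable Banach space carry two hereditarily ill-posed convex minimization problems whose split problem, with $A=I$, is well-posed?

%======================================================================
\end{document}
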